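\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\K}{\mathsf{K}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\Grz}{\mathsf{Grz}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\Perm}{\mathrm{Perm}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\LPerm}{\mathrm{LPerm}}
\newcommand{\LInv}{\mathrm{LInv}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\Root}{\mathrm{Root}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\tup}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
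\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Strength of Symmetries in Modal Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Areces, Hoffmann and Orbe showed that the symmetries of a modal
  formula can serve as an inference rule. We compare this rule with the
  standard strong proof systems, in every finitely axiomatized normal
  logic contained in $\GL$ or $\Grz$ (for example $\K$, $\mathsf{KT}$,
  $\mathsf{K4}$ and $\mathsf{S4}$). Modal resolution with symmetries
  has polynomial-size refutations of formulas that are exponentially
  hard for extended Frege. Our main result is an unconditional
  exponential lower bound for Frege proofs that may apply any
  invertible substitution to any line. It separates this system from
  substitution Frege. In $\K$ the bound also holds for layered
  symmetries, which we prove to be exponentially stronger than ordinary
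  ones.
\end{abstract}

\section{Symmetries and the Length of Proofs}\label{sec:intro}

Suppose we want to show that a graph with a clique of size $k$ cannot be
coloured with $k-1$ colours. There are exponentially many places where
the clique could lie, but nobody would examine them one by one. We
assume that it occupies the first $k$ vertices, and leave the other cases
to symmetry. It is natural to ask whether such a step is only a
convenience, which a calculus with lemmas and abbreviations could always
imitate at small cost. It is equally natural to ask whether anything
remains provably hard once the step is allowed.

For propositional logic these questions have a long history.
Krishnamurthy~\cite{Kri} added symmetry rules to resolution and obtained
short proofs of several combinatorial principles. Arai~\cite{Arai} showed
that a permutation rule defeats feasible monotone interpolation, and
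Arai and Urquhart~\cite{AU} obtained an exponential speed-up over cutting
planes. Lower bounds are known for resolution with symmetries of the
input clauses~\cite{Urq,AU,Sze}; they are open when symmetries of derived
clauses may be used too (see~\cite{Gae}). Against strong systems,
however, symmetry gains at most a polynomial. A symmetry step is a
special case of the substitution rule, and classical extended Frege
($\EF$) polynomially simulates substitution Frege ($\SF$), by a theorem
of Dowd and of Kraj\'{\i}\v{c}ek and Pudl\'ak~\cite{KP}. Buss~\cite{Buss}
proved that substituting only constants, or only variables, already gives
the power of $\SF$, and asked whether permuting variables does.

Symmetries of modal formulas were introduced by Areces, Hoffmann and
Orbe~\cite{AHO}. They proved that, over suitable classes of models, a
symmetry of $\varphi$ sends consequences of $\varphi$ to consequences of
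$\varphi$, and proposed this as a cheap inference for modal provers. For
logics with a tree model property they also defined \emph{layered}
symmetries, which use a separate permutation at each modal depth. They
left open how much a prover can gain from either notion. The natural
benchmarks come from modal proof complexity. Hrube\v{s}~\cite{Hru1,Hru2}
proved exponential lower bounds for $\EF$ in $\K$, $\mathsf{S4}$, $\GL$
and other logics. Je\v{r}\'abek~\cite{Jer} extended them to all
transitive logics of unbounded branching, and showed that there $\SF$ is
exponentially stronger than $\EF$. We know of no unconditional
superpolynomial lower bound for $\SF$ in these logics, and of no earlier
lower bound for a modal calculus with a symmetry rule.

In this paper we place modal symmetry reasoning strictly between the two
benchmarks. Let $L$ be a finitely axiomatized normal logic contained in
$\GL$ or in $\Grz$. By \emph{exponential} we mean $2^{N^{\Omega(1)}}$ for
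formulas of size $N$. We prove three separations.
\begin{enumerate}
\item Modal resolution with the symmetry rule of~\cite{AHO} has an
  exponential speed-up over $\EF$ for $L$, already at modal depth one
  (Theorem~\ref{th:speedup}).
\item There are formulas of modal depth four that need exponentially many
  lines in Frege for $L$, even if every permutation of literals, and
  indeed every invertible substitution, may be applied to every line.
  They have polynomial-size $\SF$ proofs (Theorem~\ref{th:main}). In
  particular, the modal version of Buss's question has a negative answer
  in these logics.
\item In $\K$, modal resolution with layered symmetries has an
  exponential speed-up over Frege with all invertible substitutions
  (Theorem~\ref{th:layered}). Yet the lower bound of item~2 survives the
  addition of layered invertible substitutions (Theorem~\ref{th:lmain}).
\end{enumerate}
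Some restriction on the logic is necessary, since $\EF$ and $\SF$ are
equivalent in extensions of $\mathsf{KB}$ such as
$\mathsf{S5}$~\cite{Jer}.

The first item combines the known effect of symmetry on clique--colouring
formulas with the method of Hrube\v{s}. The other two need a further
idea. As in~\cite{Urq,Sze}, our hard formulas are built so as to conceal
their symmetries. This is not enough in a Frege system, where a proof can
invent symmetric lemmas over new atoms. We therefore evaluate the proof
in finite families of models that \emph{every} invertible substitution
permutes, and store the hard problem in the shapes of their frames.

Section~\ref{sec:defs} defines the calculi. Section~\ref{sec:speedup}
proves the speed-up over $\EF$ and sets up the lower bound method.
Section~\ref{sec:inv} proves the main theorem, and
Section~\ref{sec:layers} treats layered symmetries. In
Section~\ref{sec:ext} we locate the limit of the lower bound: it
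tolerates definitions that the symmetries preserve, whereas one
non-invertible substitution at the end of a proof recovers the power of
$\SF$. Section~\ref{sec:concl} lists some open questions.

\section{Modal Calculi and Symmetry Rules}\label{sec:defs}

We refer to~\cite{CZ} for background. Formulas are built from atoms with
the Boolean connectives and $\Box$, and $\Diamond$ abbreviates
$\neg\Box\neg$. A \emph{logic} is a finitely axiomatized normal modal
logic. Three logics, which we call the \emph{base logics}, have a special
role. The logic $\K$ has the distribution axiom
\[
  \Box(A\to B)\to(\Box A\to\Box B)
\]
as its only modal axiom. The logic $\GL$ adds
$\Box(\Box A\to A)\to\Box A$ to $\K$. The logic $\Grz$ adds
$\Box A\to A$, $\Box A\to\Box\Box A$ and
$\Box(\Box(A\to\Box A)\to A)\to A$ to $\K$. Finite strict partial orders
are frames for $\GL$, and finite reflexive partial orders are frames for
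$\Grz$.

All our models are finite Kripke models generated by a distinguished
root, and $\M\models A$ means that $A$ holds at the root. We write $[k]$
for $\{1,\dots,k\}$. Logarithms are binary.

\begin{definition}[Modal CNF]
  A \emph{literal} is an atom or a negated atom. A \emph{clause} is a
  disjunction of literals and \emph{modal literals}, the latter being
  formulas $\Box C$ and $\neg\Box C$ with $C$ a clause. A \emph{modal CNF
  formula} is a conjunction of clauses.
\end{definition}

We also call a formula a modal CNF formula if De Morgan's laws and the
deletion of double negations turn it into one. For instance, $\Diamond$
applied to a conjunction of literals and modal literals is a modal
literal. Such rewritings have polynomial-size proofs, and our lower bound
arguments apply unchanged to either form.

\begin{definition}[Substitutions]
  A \emph{substitution} $\sigma$ maps atoms to formulas and fixes all but
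  finitely many atoms. It acts on formulas in the usual way. It is a
  \emph{permutation} if it is induced by a bijection of the literals that
  commutes with negation. It is \emph{$L$-invertible} if there is a
  substitution $\tau$ such that $\sigma(\tau(p))\leftrightarrow p$ is a
  theorem of $L$ for every atom $p$.

  A \emph{layered substitution} is a sequence
  $\bs=\tup{\sigma_0,\dots,\sigma_d}$ of substitutions; we put
  $\sigma_i=\id$ for $i>d$. The formula $\bs(A)$ is obtained by replacing
  each occurrence of an atom $p$ at modal depth $i$ in $A$ by
  $\sigma_i(p)$. Thus $\bs(\Box B)=\Box\bs'(B)$, where
  $\bs'=\tup{\sigma_1,\dots,\sigma_d}$ is the \emph{tail} of $\bs$.
\end{definition}

Our permutations are the consistent permutations of~\cite{AHO}. Following
that paper, a permutation is a \emph{symmetry} of a modal CNF formula if
it fixes the formula, with conjunctions and disjunctions read as sets. A
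sequence of permutations that fixes the formula is a \emph{layered
symmetry}.

\begin{example}
  Permutations are invertible, and so is every bijective Boolean change
  of coordinates. Invertible substitutions can also involve modal
  literals: $p\mapsto(p\leftrightarrow\Box r)$, with $r$ fixed, is its
  own inverse. In general, every automorphism of a finitely generated
  free algebra of $L$ is given by an $L$-invertible substitution.
\end{example}

\begin{definition}[Frege systems]
  The system $\F_L$ consists of finitely many axiom schemes for $L$,
  modus ponens and necessitation. We consider its extensions by the rule
  ``from $A$ infer $\sigma(A)$'', where $\sigma$ ranges over the following
  classes:
  \begin{center}
  \begin{tabular}{ll}
    $\F_L+\Perm$ & permutations,\\
    $\F_L+\Inv$ & $L$-invertible substitutions,\\
    $\SF_L$ & all substitutions,\\
    $\F_\K+\LPerm$ & sequences of permutations,\\
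    $\F_\K+\LInv$ & sequences of $\K$-invertible substitutions.
  \end{tabular}
  \end{center}
  An $\EF_L$ proof is an $\F_L$ derivation from \emph{extension axioms}
  $z_i\leftrightarrow D_i$, where the atoms $z_i$ are distinct and $z_i$
  occurs neither in the conclusion nor in $D_j$ for $j\le i$. The
  \emph{size} of a proof is its number of symbols.
\end{definition}

Our lower bounds count lines. They hold however large the lines and the
substitutions are, and the proof is not charged for showing that a
substitution is invertible. They therefore also hold when lines are
written as circuits. Unfolding the definitions turns an $\EF_L$ proof
with $s$ lines into an $\F_L$ proof with $O(s)$ lines, so a bound on lines
in $\F_L$ is also a bound for $\EF_L$.

For the upper bounds a small fragment of modal resolution, in the style
of~\cite{EF}, is enough.

\begin{definition}[Resolution with symmetries]
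  A \emph{refutation with symmetries} of a modal CNF formula $\varphi$
  derives the empty clause from the clauses of $\varphi$ by the rules
  \[
    \frac{C\vee l\qquad D\vee\neg l}{C\vee D}\qquad\quad
    \frac{C\vee\Box(C'\vee l)\qquad D\vee\Box(D'\vee\neg l)}
         {C\vee D\vee\Box(C'\vee D')}\qquad\quad
    \frac{C}{\sigma(C)}.
  \]
  Here clauses are sets, $l$ is an atom or a boxed clause, and $\sigma$
  is a symmetry of $\varphi$. A \emph{refutation with layered symmetries}
  may use layered symmetries of $\varphi$ in the last rule.
\end{definition}

\begin{proposition}\label{prop:res}
  A refutation of $\varphi$ with symmetries (with layered symmetries)
  yields a proof of $\neg\varphi$ in $\F_\K+\Perm$ (in $\F_\K+\LPerm$) of
  size polynomial in the sizes of $\varphi$ and of the refutation.
\end{proposition}

\begin{proof}
  We derive $\varphi\to C$ for each clause $C$ of the refutation. Up to
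  reordering, the two resolution rules are instances of fixed theorems of
  $\K$. For a symmetry step, pass from $\varphi\to C$ to
  $\sigma(\varphi)\to\sigma(C)$. The formulas $\varphi$ and
  $\sigma(\varphi)$ differ only in order, repetitions and double
  negations, so their equivalence has a polynomial-size proof.
\end{proof}

The next proposition shows that the layered rules are sound for $\K$ and
no stronger than $\SF_\K$. It uses the familiar device of renaming atoms
according to their depth~\cite{AGHR}.

\begin{proposition}\label{prop:lsf}
  An $\F_\K$ proof with $s$ lines that also uses arbitrary layered
  substitutions can be turned into an $\SF_\K$ proof of the same formula
  with at most $2s+1$ lines, with polynomial growth in size.
\end{proposition}

\begin{proof}
  Let $A^{(j)}$ result from $A$ by replacing each occurrence of an atom
  $p$ at depth $i$ by a new atom $p^{i+j}$. We derive $A^{(0)}$ for every
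  line $A$. Axioms of $\K$ go to axioms, and modus ponens is preserved.
  For necessitation, $A^{(1)}$ is a substitution instance of $A^{(0)}$,
  and $(\Box A)^{(0)}=\Box A^{(1)}$. The formula $\bs(A)^{(0)}$ is
  obtained from $A^{(0)}$ by the substitution
  $p^i\mapsto\sigma_i(p)^{(i)}$. A last substitution erases the
  superscripts.
\end{proof}

\section{Symmetries and Extended Frege}\label{sec:speedup}

From now on $q\ge k\ge3$ are integers, and
\[
  \Lambda=\Big(\frac{q}{81\,k^6\log^2q}\Big)^{k}.
\]
All the hard formulas will have size $q^{O(1)}$. For $q=k^7$ this size is
polynomial in $k$, while $\Lambda=2^{\Omega(k\log k)}$ is exponential.

Let $V=[k]\times\mathbb{Z}_q$. Its elements are \emph{vertices}, and the
sets $\{i\}\times\mathbb{Z}_q$ are its \emph{parts}. A \emph{transversal}
is a set with exactly one vertex in each part. Let $\Gamma$ be the set of
all \emph{colourings} $f:V\to[k-1]$. In the following formula the current
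world selects a transversal, and a successor marked by the atom $g$ has
to colour it injectively. It is a variant of the clique--colouring
formulas of~\cite{Hru1}.

\begin{definition}[The formula $\varphi$]
  The formula $\varphi=\varphi_{k,q}$ has atoms $g$, $x_u$ and $y_{u,c}$,
  for $u\in V$ and $c\in[k-1]$. Its clauses are
  \begin{align}
    &\textstyle\bigvee_{a\in\mathbb{Z}_q}x_{(i,a)}
      &&\text{for } i\in[k],\label{c1}\\
    &\neg\Box\neg g,\label{c2}\\
    &\textstyle\Box\big(\neg g\vee\bigvee_{c\in[k-1]}y_{u,c}\big)
      &&\text{for } u\in V,\label{c3}\\
    &\neg x_u\vee\neg x_w\vee\Box(\neg g\vee\neg y_{u,c}\vee\neg y_{w,c})
      &&\text{for $u,w$ in different parts, } c\in[k-1].\label{c4}
  \end{align}
\end{definition}

The group $G=\mathbb{Z}_q^k\times S_{k-1}$ acts on the atoms by shifting
each part cyclically and permuting the colours. Its elements are
symmetries of $\varphi$.

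\begin{proposition}\label{prop:upper}
  The formula $\varphi$ has a refutation with $O(kq)$ steps and size
  $q^{O(1)}$ that uses only symmetries from $G$.
\end{proposition}

\begin{proof}
  Put $u_i=(i,0)$, $X_j=\bigvee_{i\le j}\neg x_{u_i}$ and
  $C_j=\neg g\vee\bigvee_{i\le j}\neg y_{u_i,i}$. We first derive
  $X_k\vee\Box C_j$ for $j=k-1,\dots,0$. Start from clause~\eqref{c3} for
  $u_{j+1}$, and remove its literals $y_{u_{j+1},c}$ one at a time by
  resolution under the box. For $c\le j$, resolve with clause~\eqref{c4}
  for $u_c$, $u_{j+1}$ and $c$. For $c>j$, resolve with
  \[
    X_k\vee\Box(C_j\vee\neg y_{u_{j+1},c}).
  \]
  This is the image of the previously derived clause
  $X_k\vee\Box C_{j+1}$ under the exchange of the colours $j+1$ and $c$.
  When $j=k-1$ only the first case occurs, and it introduces every
  literal of $X_k$. So for each $j$ the result is $X_k\vee\Box C_j$.

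  As $C_0=\neg g$, resolution with~\eqref{c2} gives $X_k$. From $X_j$ the
  shifts of part $j$ give $X_{j-1}\vee\neg x_{(j,a)}$ for every $a$, and
  $q$ resolution steps starting from~\eqref{c1} give $X_{j-1}$. The clause
  $X_0$ is empty.
\end{proof}

For the lower bounds we want to pretend that some transversal can be
coloured injectively. The next proposition provides a family of ``large''
sets of colourings that supports this pretence, as long as few
intersections are tested. The argument is Razborov's method of
approximations~\cite{Raz} with robust sunflowers~\cite{Ros,CKR}. Closely
related bounds for monotone circuits were proved by de Rezende and
Vinyals~\cite{dRV}. We claim no novelty for the technique, and give a
full proof of the form we need.

A \emph{term} is a proper subset of a transversal. For a term $S$, let
$R(S)\subseteq\Gamma$ be the set of colourings that are injective on $S$.

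\begin{proposition}\label{prop:filter}
  Let $(P_1,Q_1),\dots,(P_s,Q_s)$ be pairs of subsets of $\Gamma$, with
  $s<\Lambda$. There are a transversal $t$ and an upward closed family
  $\fF$ of subsets of $\Gamma$ such that:
  \begin{enumerate}[label=\roman*)]
  \item $\emptyset\notin\fF$;
  \item $R(S)\in\fF$ for every $S\subsetneq t$, and in particular
    $\Gamma\in\fF$;
  \item for every $i$, if $P_i,Q_i\in\fF$ then $P_i\cap Q_i\in\fF$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $\mu$ be the uniform probability measure on $\Gamma$. Put
  $\ell=\lceil4k\log q\rceil$ and $\kappa=2k^2\ell$. Then
  $\kappa+1\le9k^3\log q$, and so
  \begin{equation}\label{eq:count}
    s(\kappa+1)^{2k}<q^k .
  \end{equation}
  Call the sets $P_i$ and $Q_i$ \emph{listed}. Start with
  $\Gamma'=\Gamma$. As long as there are a term $S$ and a listed set $P$
  with
  \[
    0<\mu\big((R(S)\cap\Gamma')\setminus P\big)\le2^{-\ell},
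  \]
  remove $(R(S)\cap\Gamma')\setminus P$ from $\Gamma'$. Each pair $(S,P)$
  is used at most once. The total measure removed is therefore at most
  \[
    2s(q+1)^k2^{-\ell}\le2(1+1/q)^kq^{-2k}<k^{-k}.
  \]
  A term has at most $k-1$ vertices, so $\mu(R(S))\ge k^{-k}$. Hence the
  final set $\Gamma'$ meets every $R(S)$. Say that a term $S$
  \emph{forces} a set $P\subseteq\Gamma$ if $R(S)\cap\Gamma'\subseteq P$.

  \medskip\noindent
  \textbf{Claim:} A listed set $P$ has at most $(\kappa+1)^k$ minimal
  forcing terms.
  \smallskip

  Fix $I\subsetneq[k]$, and let $\mathcal{S}$ consist of the minimal
  forcing terms that meet exactly the parts indexed by $I$. It suffices
  to prove $|\mathcal{S}|\le\kappa^{|I|}$. Suppose otherwise. Choose a
  maximal set $S_0$ that is contained in more than $\kappa^{|I|-|S_0|}$
  members of $\mathcal{S}$; the empty set has this property. Then
  $|S_0|<|I|$, so $S_0$ is a proper subset of a member of $\mathcal{S}$.
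  Let $\mathcal{T}=\{S\setminus S_0\mid S_0\subseteq S\in\mathcal{S}\}$.
  By maximality, each set $U$ is contained in at most
  $\kappa^{-|U|}|\mathcal{T}|$ members of $\mathcal{T}$.

  Choose vertices independently with probability $p=1/(k\ell)$, and let
  $Y$ count the members of $\mathcal{T}$ all of whose vertices are
  chosen. Then
  \[
    \frac{\mathbb{E}[Y^2]}{\mathbb{E}[Y]^2}
    =\frac1{|\mathcal{T}|^2}\sum_{T,T'\in\mathcal{T}}p^{-|T\cap T'|}
    \le\frac1{|\mathcal{T}|}\sum_{T\in\mathcal{T}}\sum_{U\subseteq T}
        (\kappa p)^{-|U|}
    \le\Big(1+\frac1{2k}\Big)^k<2 .
  \]
  By Cauchy--Schwarz, $Y>0$ with probability at least $1/2$. The union of
  $\ell$ independent such choices contains each vertex independently with
  probability at most $1/k$. So if vertices are chosen independently with
  probability $1/(k-1)$, the chosen set includes a member of
  $\mathcal{T}$ with probability at least $1-2^{-\ell}$.

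  Now condition a random colouring on any injective assignment of colours
  to $S_0$. To each part indexed by $I$ that $S_0$ does not meet, assign
  a target colour, so that these colours are distinct and unused on
  $S_0$. This is possible because $|I|\le k-1$. Each vertex of these parts
  receives its target colour independently with probability $1/(k-1)$. If
  all vertices of some $T\in\mathcal{T}$ do, the colouring is injective on
  $S_0\cup T\in\mathcal{S}$. As the members of $\mathcal{S}$ force $P$, we
  get
  \[
    \mu\big((R(S_0)\cap\Gamma')\setminus P\big)
    \le\mu\Big(R(S_0)\setminus\bigcup_{S\in\mathcal{S}}R(S)\Big)
    \le2^{-\ell}.
  \]
  The removal process has stopped, so the set on the left is empty. Thus
  $S_0$ forces $P$, which contradicts the minimality of the members of
  $\mathcal{S}$. This proves the Claim.
  \medskip

  By the Claim and~\eqref{eq:count}, some transversal $t$ is not of the
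  form $S\cup S'$ with $S$ and $S'$ minimal forcing terms of $P_i$ and
  $Q_i$ for some $i$. Let $\fF$ consist of all sets forced by a proper
  subset of $t$. This family is upward closed and satisfies ii). It
  satisfies i) because $\Gamma'$ meets every $R(S)$. For iii), take
  minimal terms $S,S'\subseteq t$ that force $P_i$ and $Q_i$. Their union
  is a proper subset of $t$, and it forces $P_i\cap Q_i$.
\end{proof}

We now connect this with proofs. An \emph{encoding} is a substitution
$\eta$ that moves only $g$ and the atoms $y_{u,c}$. Suppose that for each
colouring $f$ we have a family $\bM_f$ of models over a common set $\At$
of atoms. For a formula $B$ over $\At$ we put
\[
  \val{B}=\{f\in\Gamma\mid\M\models B\text{ for all }\M\in\bM_f\}.
\]
Counting distribution axioms is the idea of Hrube\v{s}~\cite{Hru1,Hru2}.
Condition~\ref{h:inv} below is what allows us to pass through
substitution steps.

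\begin{proposition}\label{prop:transfer}
  Let $L$ be a base logic and $\eta$ an encoding. Let $\Pi$ be an $\SF_L$
  proof of $\neg\eta(\varphi)$, which may also use layered substitutions
  if $L=\K$. Assume that $\Pi$ and its substitutions involve only atoms
  in $\At$, and that the $\bM_f$ are families of models on frames for $L$
  such that:
  \begin{enumerate}[label=(\alph*)]
  \item\label{h:col} some member of $\bM_f$ satisfies $\eta(g)$, and every
    such member satisfies $\eta(y_{u,c})$ exactly when $f(u)=c$;
  \item\label{h:inv} for every formula $B$ over $\At$, we have
    $\val{\sigma(B)}=\val{B}$ for each substitution $\sigma$ used in
    $\Pi$, and $\val{\bs'(B)}=\val{B}$ for each layered substitution
    $\bs$ used in $\Pi$;
  \item\label{h:gen} if $L\ne\K$, then $\bM_f$ contains, up to
    isomorphism, all point-generated submodels of its members;
  \item\label{h:grz} if $L=\Grz$, then either $\eta(g)=g$, or $\eta(g)$
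    has a conjunct $\Box B$ with $\val{B}=\emptyset$.
  \end{enumerate}
  Then $\Pi$ contains at least $\Lambda$ distribution axioms.
\end{proposition}

\begin{proof}
  Suppose there are fewer. Apply Proposition~\ref{prop:filter} to the
  pairs $(\val{A\to B},\val{A})$, one for each distribution axiom
  $\Box(A\to B)\to(\Box A\to\Box B)$ in $\Pi$, to obtain $t$ and $\fF$.
  Extend each assignment $v:\At\to\{0,1\}$ to a function $\nu_v$ on
  formulas over $\At$ that respects the Boolean connectives and satisfies
  \[
    \nu_v(\Box B)=1\quad\text{iff}\quad
    \begin{cases}
      \val{B}\in\fF & \text{when $L$ is $\K$ or $\GL$},\\
      \val{B}\in\fF\text{ and }\nu_v(B)=1 & \text{when $L$ is $\Grz$}.
    \end{cases}
  \]

  \noindent
  \textbf{Claim:} $\nu_v(A)=1$ for every line $A$ of $\Pi$ and every $v$.
  \smallskip

  We argue by induction along $\Pi$. Propositional axioms and modus
  ponens are immediate. Every line $A$ is a theorem of $L$ (by
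  Proposition~\ref{prop:lsf} in the layered case). Hence
  $\val{A}=\Gamma\in\fF$, which settles necessitation. Distribution axioms
  get the value $1$ by iii) and upward closure, since
  $\val{A\to B}\cap\val{A}\subseteq\val{B}$.

  When $L\neq\K$, condition~\ref{h:gen} gives
  $\val{B}\subseteq\val{\Box B}$ for all $B$. For $\GL$ it follows that
  $\val{\Box A\to A}$ is contained in $\val{\Box(\Box A\to A)}$, hence in
  $\val{\Box A}$, and hence in $\val{A}$. This verifies the axiom of
  $\GL$. For $\Grz$, the axiom $\Box A\to A$ holds by the definition of
  $\nu_v$, and $\Box A\to\Box\Box A$ holds because
  $\val{A}\subseteq\val{\Box A}$. For the last axiom, let $H$ be
  $\Box(A\to\Box A)\to A$ and assume $\nu_v(\Box H)=1$. Then $\nu_v(H)=1$
  and $\val{H}\in\fF$. Moreover,
  \[
    \val{H}\subseteq\val{\Box H}\subseteq\val{A}\subseteq\val{\Box A}
    \subseteq\val{A\to\Box A}.
  \]
  If $\nu_v(A)$ were $0$, we would get $\nu_v(\Box(A\to\Box A))=1$ and so
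  $\nu_v(H)=0$. Thus $\nu_v(A)=1$.

  Consider a step from $A$ to $\sigma(A)$. Given $v$, define
  $v'(p)=\nu_v(\sigma(p))$. An induction on $B$, using~\ref{h:inv} at
  boxes, shows that $\nu_v(\sigma(B))=\nu_{v'}(B)$. So
  $\nu_v(\sigma(A))=\nu_{v'}(A)=1$. For a layered step, where $L=\K$, put
  $v'(p)=\nu_v(\sigma_0(p))$. By~\ref{h:inv} we have
  $\nu_v(\Box\bs'(B))=\nu_{v'}(\Box B)$, and hence
  $\nu_v(\bs(A))=\nu_{v'}(A)=1$. This proves the Claim.
  \medskip

  Let $v$ make true exactly the atoms $x_u$ with $u\in t$. We show that
  $\nu_v(\eta(\varphi))=1$, which contradicts the Claim.
  Clauses~\eqref{c1} are true because $t$ is a transversal.
  By~\ref{h:col}, $\val{\neg\eta(g)}=\emptyset$, so the image
  of~\eqref{c2} is true. A clause~\eqref{c4} with $u\notin t$ or
  $w\notin t$ is true. In the remaining cases let $\Box B$ be the image of
  the boxed part of the clause. By~\ref{h:col}, $\val{B}=\Gamma$
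  for~\eqref{c3} and $\val{B}\supseteq R(\{u,w\})$ for~\eqref{c4}. As
  $k\ge3$, we have $\{u,w\}\subsetneq t$, so $\val{B}\in\fF$ in both
  cases. If $L=\Grz$ we also need $\nu_v(B)=1$. This holds because
  $\nu_v(\eta(g))=0$ by~\ref{h:grz}.
\end{proof}

If $L$ is contained in a base logic $L^*$, each axiom scheme of $\F_L$ has
a fixed proof in $\F_{L^*}$, and each $L$-invertible substitution is
$L^*$-invertible. Lower bounds on lines therefore pass from $L^*$ to $L$,
up to a constant factor that depends only on $\F_L$.

\begin{theorem}\label{th:speedup}
  Let $L$ be a logic contained in $\GL$ or $\Grz$. The formula
  $\varphi_{k,q}$, of modal depth one, has a refutation with symmetries of
  size $q^{O(1)}$. Every proof of $\neg\varphi_{k,q}$ in $\F_L$ or $\EF_L$
  has $\Omega(\Lambda)$ lines.
\end{theorem}

\begin{proof}
  The upper bound is Proposition~\ref{prop:upper}. For the lower bound we
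  may assume that $L$ is $\GL$ or $\Grz$ and that the proof is in $\F_L$.
  Apply Proposition~\ref{prop:transfer} with $\eta=\id$. Let $\bM_f$
  consist of a single one-point model, reflexive only if $L=\Grz$, in
  which exactly $g$ and the atoms $y_{u,f(u)}$ are true.
  Condition~\ref{h:inv} is vacuous and the others are clear.
\end{proof}

This speed-up is close to the largest that a group of this order can
give. If all permutation steps of a proof come from a finite group $H$ of
permutations of atoms, we can replace each line by all its images under
$H$. The result is an $\F_L$ proof with at most $|H|$ times as many lines.
On the other hand, take $q=k^c$ for a fixed integer $c\ge8$. Then
$|G|\le k^{(c+1)k}$ and $\Lambda=k^{(c-6-o(1))k}$. So for every
$\varepsilon>0$ there is a $c$ for which the speed-up exceeds
$|G|^{1-\varepsilon}$ for all large $k$.

\section{Invertible Substitutions}\label{sec:inv}

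To prove a lower bound in the presence of symmetries we need families
$\bM_f$ that satisfy condition~\ref{h:inv}, whichever invertible
substitutions the proof has chosen. Fix a base logic $L$ and a finite set
$\At$ of atoms. In this section models are over $\At$, are based on frames
for $L$, and are taken up to isomorphism. \emph{Invertible} means
$L$-invertible, with both $\sigma$ and its partner $\tau$ involving only
atoms in $\At$. For any given proof we can choose $\At$ large enough to
cover all its substitutions.

\begin{definition}[Stable family]
  The model $\M^\sigma$ has the same frame and root as $\M$, and makes $p$
  true at the points where $\M$ makes $\sigma(p)$ true. A finite family
  $\bH$ of models is \emph{stable} if $\M^\sigma\in\bH$ for all $\M\in\bH$
  and all invertible $\sigma$.
\end{definition}

\begin{proposition}\label{prop:stable}
  If $\sigma$ is invertible, the map $\M\mapsto\M^\sigma$ is injective and
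  permutes every stable family $\bH$. Consequently, all members of $\bH$
  satisfy $B$ if and only if all of them satisfy $\sigma(B)$.
\end{proposition}

\begin{proof}
  By induction on $B$, a point satisfies $B$ in $\M^\sigma$ if and only if
  it satisfies $\sigma(B)$ in $\M$. Since
  $\sigma(\tau(p))\leftrightarrow p$ is valid on the frame, it follows
  that $(\M^\sigma)^\tau=\M$. Both operations respect isomorphism, so the
  first is injective on isomorphism classes. An injection of a finite set
  into itself is a bijection.
\end{proof}

The family of all models on a fixed rooted frame is stable, and a finite
union of stable families is stable. One more construction is needed.

\begin{definition}[Adding a root]
  Given a finite family $\bH$, take the disjoint union of one copy of each
  member, and add a new root that sees the old roots. Take the transitive
  closure if $L=\GL$, and the reflexive transitive closure if $L=\Grz$.
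  The family $\Root(\bH)$ consists of the models obtained in this way, one
  for each assignment to the atoms at the new root.
\end{definition}

\begin{proposition}\label{prop:root}
  If $\bH$ is stable, so is $\Root(\bH)$.
\end{proposition}

\begin{proof}
  Let $\M\in\Root(\bH)$. The copy of $\N\in\bH$ in $\M$ is a generated
  submodel, so it becomes a copy of $\N^\sigma$ in $\M^\sigma$. By
  Proposition~\ref{prop:stable}, $\M^\sigma$ again consists of a root and
  one copy of each member of $\bH$.
\end{proof}

These constructions use all assignments indiscriminately, so a colouring
cannot be recorded in the values of particular atoms. We record it in
out-degrees. Put $n=3+kq(k-1)$, and identify the pairs
$(u,c)\in V\times[k-1]$ with the numbers $4,\dots,n$. For a colouring $f$
let
\[
  J(f)=\{1,2\}\cup\{(u,f(u))\mid u\in V\}\subseteq[n].
\]

\begin{definition}[The families $\bM_f$]\label{def:fam}
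  For $a\in[n]$, the \emph{$a$-fork} is the following frame, in which the
  root sees exactly $a$ points. For $\K$ and $\GL$ it is an irreflexive
  root with $a$ irreflexive leaves. For $\Grz$ it is a reflexive root with
  $a-1$ reflexive leaves. Let $\mathbf{F}_a$ be the family of all models
  on the $a$-fork, and $\mathbf{O}$ the family of all models on a single
  leaf. Put
  \[
    \mathbf{N}_a=\Root(\mathbf{F}_a),\qquad
    \mathbf{B}_f=\Root\Big(\bigcup_{a\in J(f)}\mathbf{N}_a\Big),\qquad
    \bM_f=\mathbf{O}\cup\bigcup_{a\in[n]}(\mathbf{F}_a\cup\mathbf{N}_a)
          \cup\mathbf{B}_f .
  \]
\end{definition}

A modal formula cannot count successors. It can, however, recognize the
largest number of different assignments that a fork is able to display.

\begin{definition}[The formula $\chi$]\label{def:chi}
  Take new atoms $e_0,\dots,e_{n+1}$, and let
  $E_j=e_j\wedge\bigwedge_{i<j}\neg e_i$. These formulas are satisfiable
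  and pairwise incompatible. Put
  \begin{align*}
    W_b&=\Box\neg E_0\wedge\bigwedge_{j=1}^{b}\Diamond E_j
      &&\text{for } b\in[n+1],\\
    Z_b&=\bigwedge_{j=0}^{n}\Diamond E_j\ \wedge\ \Diamond W_b\ \wedge\
         \neg\Diamond W_{b+1}
      &&\text{for } b\in[n].
  \end{align*}
  Let $\eta$ be the encoding given by
  \[
    \eta(g)=\Diamond Z_1\wedge\Diamond Z_2\wedge\Box\neg Z_3,\qquad
    \eta(y_b)=\Diamond Z_b\quad(4\le b\le n),
  \]
  and let $\chi_{k,q}=\eta(\varphi_{k,q})$.
\end{definition}

Each of $E_j$, $W_b$, $Z_b$ and $\eta(g)$ is a conjunction of literals or
of modal literals, and $g$ occurs in $\varphi$ only in the literal
$\neg g$. So $\chi_{k,q}$ is a modal CNF formula. It has modal depth four
and size $q^{O(1)}$. We assume that $\At$ contains its atoms.

\begin{proposition}\label{prop:read}
  Let $a,b\in[n]$.
  \begin{enumerate}[label=\roman*)]
  \item $Z_b$ is false at every point of a model on the $a$-fork.
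  \item A member of $\mathbf{N}_a$ satisfies $Z_b$ if and only if $b=a$.
  \item A member of $\mathbf{B}_f$ satisfies $\Diamond Z_b$ if and only if
    $b\in J(f)$.
  \item The members of $\bM_f$ that satisfy $\eta(g)$ are exactly those of
    $\mathbf{B}_f$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  A point of the $a$-fork sees at most $a\le n$ points, while $Z_b$
  requires $n+1$. This gives i).

  Let $d\in[n+1]$. If $d>a$, then $W_d$ is false throughout every member
  of $\mathbf{F}_a$, by the same count. If $d\le a$, then $W_d$ holds at
  the root of a member in which the $a$ points seen by the root satisfy
  $E_1,\dots,E_a$. The root of a member of $\mathbf{N}_a$ or
  $\mathbf{B}_f$ sees points with all possible assignments. So it
  satisfies every $\Diamond E_j$ and no $W_d$. It follows that a member of
  $\mathbf{N}_a$ satisfies $\Diamond W_d$ exactly when $d\le a$. This
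  gives ii).

  By i) and ii), the root of a member of $\mathbf{B}_f$ has a successor
  other than itself that satisfies $Z_b$ exactly when $b\in J(f)$. The
  root sees itself only if $L=\Grz$. In that case it satisfies
  $\Diamond W_d$ exactly for $d\le\max J(f)$, so it satisfies $Z_b$ only
  for $b=\max J(f)$, which belongs to $J(f)$. This gives iii).

  Since $1,2\in J(f)$ and $3\notin J(f)$, the members of $\mathbf{B}_f$
  satisfy $\eta(g)$. A member of $\mathbf{N}_a$ can satisfy $\Diamond Z_b$
  only for $b=a$, and members of $\mathbf{O}$ and $\mathbf{F}_a$ satisfy no
  $\Diamond Z_b$. This gives iv).
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
  Let $L$ be a logic contained in $\GL$ or $\Grz$. Every proof of
  $\neg\chi_{k,q}$ in $\F_L+\Inv$, and in particular in $\F_L+\Perm$, has
  $\Omega(\Lambda)$ lines. The same formula has an $\SF_\K$ proof of size
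  $q^{O(1)}$.
\end{theorem}

\begin{proof}
  For the upper bound, prove $\neg\varphi_{k,q}$ by
  Propositions~\ref{prop:upper} and~\ref{prop:res}, and apply the
  substitution $\eta$.

  For the lower bound we may assume that $L$ is a base logic. Given a
  proof, choose a finite set $\At$ that covers its lines, its
  substitutions and their partners. Form the families $\bM_f$ of
  Definition~\ref{def:fam}. We check the conditions of
  Proposition~\ref{prop:transfer}. Condition~\ref{h:col} follows from
  iii) and iv) of Proposition~\ref{prop:read}. Each $\bM_f$ is stable by
  Proposition~\ref{prop:root}, so~\ref{h:inv} follows from
  Proposition~\ref{prop:stable}. Condition~\ref{h:gen} holds by
  construction. Finally, $\mathbf{N}_3\subseteq\bM_f$ for every $f$, so
  $\val{\neg Z_3}=\emptyset$, which gives~\ref{h:grz}.
\end{proof}

The bound does not depend on $\At$. A proof may introduce as many new
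atoms as it likes and exploit any symmetries of lemmas about them. This
enlarges the models, but not the set $\Gamma$ in which the counting takes
place.

\section{Layered Symmetries}\label{sec:layers}

In this section the logic is $\K$, and we keep the conventions of
Section~\ref{sec:inv}. We first extend the main theorem to layered
substitutions. By a \emph{tree model} we mean a model whose accessibility
relation is the parent--child relation of a finite tree. For $L=\K$, all
the models of Definition~\ref{def:fam} are tree models.

For a tree model $\M$, let $\M^{\bs}$ have the same frame, with $p$ true
at a point of depth $i$ exactly when $\sigma_i(p)$ is true there in $\M$.
For sequences of permutations this corresponds to the action on tree
models in~\cite{AHO}. The immediate subtrees of $\M^{\bs}$ are obtained
from those of $\M$ by applying the tail $\bs'$. By induction on $B$, we
have $\M^{\bs}\models B$ if and only if $\M\models\bs(B)$.

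\begin{proposition}\label{prop:linj}
  If every $\sigma_i$ is invertible, then $\M\mapsto\M^{\bs}$ is injective
  on isomorphism classes of tree models.
\end{proposition}

\begin{proof}
  We use induction on the height, for all such sequences at once. Suppose
  $\M^{\bs}\cong\N^{\bs}$. The isomorphism matches the immediate subtrees
  $\M_j$ of $\M$ with the immediate subtrees $\N_j$ of $\N$ so that
  $\M_j^{\bs'}\cong\N_j^{\bs'}$. By induction $\M_j\cong\N_j$. Now apply
  the ordinary substitution $\sigma_0$ to $\M$ and $\N$. The resulting
  models have isomorphic immediate subtrees. Their roots carry the same
  assignments as the roots of $\M^{\bs}$ and $\N^{\bs}$, and these are
  equal. So $\M^{\sigma_0}\cong\N^{\sigma_0}$, and $\M\cong\N$ by
  Proposition~\ref{prop:stable}.
\end{proof}

\begin{theorem}\label{th:lmain}
  Every proof of $\neg\chi_{k,q}$ in $\F_\K+\LInv$, and in particular in
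  $\F_\K+\LPerm$, has at least $\Lambda$ lines.
\end{theorem}

\begin{proof}
  Choose $\At$ and $\bM_f$ as in Theorem~\ref{th:main}, with $L=\K$. Only
  condition~\ref{h:inv} needs a new argument. It suffices to show that
  every sequence of invertible substitutions permutes each family of
  Definition~\ref{def:fam}. By Proposition~\ref{prop:linj}, it is enough
  that the family is mapped into itself. This is clear for $\mathbf{O}$
  and $\mathbf{F}_a$, and it is preserved by unions. If the tail $\bs'$
  permutes $\bH$, then $\bs$ maps $\Root(\bH)$ into itself. This covers
  $\mathbf{N}_a$, and then $\mathbf{B}_f$ and $\bM_f$.
\end{proof}

We now show that layers add strength. Consider the formula
$\neg y_a\vee\Box\Box y_b$. A layered permutation can change $b$ and leave
$a$ alone. On a single reflexive point, however, the formula is valid
exactly when $a=b$. We use this difference to encode $\varphi$ so that its
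symmetries survive as layered symmetries, while ordinary ones are of no
help.

\begin{definition}[The formula $\psi$]
  With $Z_a$ as in Definition~\ref{def:chi}, let $\theta$ be the encoding
  that fixes $g$ and has
  \[
    \theta(y_b)=\Box\bigvee_{a=4}^{n}
      \Diamond\big(Z_a\wedge\Box(\neg y_a\vee\Box\Box y_b)\big)
    \qquad(4\le b\le n).
  \]
  Let $\psi_{k,q}=\theta(\varphi_{k,q})$.
\end{definition}

The formulas $\theta(y_b)$ are distinct boxed clauses. So $\psi_{k,q}$ is
a modal CNF formula, of modal depth six and size $q^{O(1)}$.

\begin{theorem}\label{th:layered}
  The formula $\psi_{k,q}$ has a refutation with layered symmetries of
  size $q^{O(1)}$. Every proof of $\neg\psi_{k,q}$ in $\F_\K+\Inv$ has at
  least $\Lambda$ lines.
\end{theorem}

\begin{proof}
  Let $C$ be a clause of $\varphi$ or of the refutation in
  Proposition~\ref{prop:upper}. In $C$ the atoms $x_u$ occur at depth $0$
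  and the atoms $y_b$ at depth $1$. In $\theta(C)$ the atoms $x_u$ remain
  at depth $0$, and the occurrences of $y_b$ in $\Box\Box y_b$ lie at
  depth $6$. All other occurrences of atoms lie at depths $1$ to $5$.
  Hence for $\pi\in G$ the sequence
  \[
    \bar\pi=\tup{\pi,\id,\id,\id,\id,\id,\pi}
  \]
  satisfies $\bar\pi(\theta(C))=\theta(\pi(C))$. So $\bar\pi$ is a layered
  symmetry of $\psi_{k,q}$, and applying $\theta$ to the refutation of
  $\varphi$ gives the required refutation.

  For the lower bound, choose $\At$ as before. Let $\mathbf{R}$ be the
  family of all models on a single reflexive point, and put
  \[
    \mathbf{N}'_a=\Root(\mathbf{F}_a\cup\mathbf{R}),\qquad
    \mathbf{B}'_f=\Root\Big(\bigcup_{a\in J(f)}\mathbf{N}'_a\Big),\qquad
    \bM'_f=\Root(\mathbf{B}'_f).
  \]
  We apply Proposition~\ref{prop:transfer} to $\theta$ and the families
  $\bM'_f$. They are stable by Proposition~\ref{prop:root},
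  so~\ref{h:inv} holds. Conditions~\ref{h:gen} and~\ref{h:grz} are vacuous
  for $\K$. It remains to check~\ref{h:col}.

  No member of $\mathbf{R}$ satisfies $W_d$ with $d\ge2$. So, as in
  Proposition~\ref{prop:read}, a member of $\mathbf{N}'_a$ satisfies $Z_b$
  exactly when $b=a$. Let $a,b\ge4$. The members of $\mathbf{F}_a$ satisfy
  $\Box\Box\bot$, and hence $\neg y_a\vee\Box\Box y_b$. All members of
  $\mathbf{R}$ satisfy this formula if and only if $a=b$. Thus a member of
  $\mathbf{N}'_a$ satisfies $\Box(\neg y_a\vee\Box\Box y_b)$ exactly when
  $a=b$. It follows that a member of $\mathbf{B}'_f$ satisfies the
  disjunction in $\theta(y_b)$ exactly when $b\in J(f)$. As
  $\mathbf{B}'_f$ is non-empty, a member of $\bM'_f$ satisfies
  $\theta(y_b)$ exactly when $b\in J(f)$. Some member of $\bM'_f$
  satisfies $g$, since all assignments occur at the root.
\end{proof}

Taking $q=k^7$ in Theorems~\ref{th:speedup}--\ref{th:layered}, and using
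Propositions~\ref{prop:res} and~\ref{prop:lsf}, we obtain the following
picture.

\begin{corollary}
  In the list
  \[
    \F_\K,\qquad \F_\K+\Perm,\qquad \F_\K+\LPerm,\qquad \SF_\K,
  \]
  each system simulates the preceding one with linear growth in the number
  of lines. It also has polynomial-size proofs of formulas of bounded
  modal depth that need exponentially many lines in the preceding one. The
  same holds with $\Inv$ and $\LInv$ in place of $\Perm$ and $\LPerm$.
\end{corollary}

\section{Symmetries and Definitions}\label{sec:ext}

Provers commonly give names to subformulas, and a permutation may then
move these names. Applying arbitrary permutations to consequences of
extension axioms is unsound. There are two natural remedies: we can
require the permutation to preserve the definitions, or we can apply it
only to lines that do not depend on them. We consider them in turn.

\begin{definition}[Symmetries that preserve definitions]
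  An \emph{$\EF_L$ proof with definition-preserving symmetries} is an
  $\EF_L$ proof that may also infer $\sigma(A)$ from $A$, for a
  permutation $\sigma$, provided that $\sigma(z_i\leftrightarrow D_i)$ is
  an earlier line for every extension axiom $z_i\leftrightarrow D_i$ of
  the proof.
\end{definition}

Such a permutation may exchange ordinary atoms with names of modal
formulas. When the names are unfolded it becomes an invertible
substitution, so the generality of Theorem~\ref{th:main} is useful here.

\begin{proposition}\label{prop:def}
  An $\EF_L$ proof with definition-preserving symmetries of size $N$
  yields a proof of the same formula in $\F_L+\Inv$ with $O(N^2)$ lines.
  Hence, if $L$ is contained in $\GL$ or $\Grz$, every such proof of
  $\neg\chi_{k,q}$ has size $\Omega(\sqrt{\Lambda})$.
\end{proposition}

\begin{proof}
  Let $\delta$ unfold the definitions: $\delta(z_i)=\delta(D_i)$, and
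  $\delta$ fixes the other atoms, which we call \emph{basic}. We derive
  $\delta(A)$ for each line $A$ in turn. Extension axioms become formulas
  $B\leftrightarrow B$, and Frege steps are preserved.

  Consider a step from $A$ to $\sigma(A)$. Define
  $\sigma^*(p)=\delta\sigma(p)$ for basic $p$, and $\sigma^*(z_i)=z_i$. We
  derive
  \begin{equation}\label{eq:comm}
    \sigma^*\delta(B)\leftrightarrow\delta\sigma(B)
  \end{equation}
  for the subformulas $B$ of $D_1,z_1,D_2,z_2,\dots$ and of $A$, in this
  order. For a basic atom the two sides coincide. Compound formulas are
  handled by congruence. For $B=z_i$ the left side is
  $\sigma^*\delta(D_i)$, which has been proved equivalent to
  $\delta\sigma(D_i)$. The equivalence
  $\delta\sigma(z_i)\leftrightarrow\delta\sigma(D_i)$ is available by the
  proviso of the rule. All this takes $O(N)$ lines.

  Since~\eqref{eq:comm} is a theorem of $L$ for all atoms $B$, it is a
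  theorem for all formulas. Taking $B=\sigma^{-1}(p)$ shows that
  $\sigma^*(\delta\sigma^{-1}(p))\leftrightarrow p$ is a theorem for every
  basic $p$. So $\sigma^*$ is $L$-invertible. From $\delta(A)$ we infer
  $\sigma^*\delta(A)$, and then $\delta\sigma(A)$ by~\eqref{eq:comm}.
\end{proof}

The second remedy gives much more. Write $\Box^{\le d}B$ for
$B\wedge\Box B\wedge\dots\wedge\Box^dB$. Given new atoms $r_1,\dots,r_N$,
let
\[
  \rho_d=\bigwedge_{i=1}^{N}
         \big(\Box^{\le d}r_i\vee\Box^{\le d}\neg r_i\big).
\]
This formula says that the $r_i$ are constant up to depth $d$. The next
proof adapts the use of selector variables in the classical
results~\cite{KP,Buss}; compare also the normal form for modal $\SF$
proofs in~\cite{Jer}.

\begin{theorem}\label{th:collapse}
  Let $L$ be any logic, and let $A$ have an $\SF_L$ proof of size $N$.
  Then $\rho_{2N}\to A$ has a proof in $\F_L+\Perm$ with $N^{O(1)}$ lines,
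  each representable by a circuit of size $N^{O(1)}$. The only
  permutations used are the exchanges $\pi_i=(r_i\ \neg r_i)$.
\end{theorem}

\begin{proof}
  Let $A_1,\dots,A_s=A$ be the given proof, and put
  $\Theta_i=A_1\wedge\dots\wedge A_i$. For $i<s$, let $\sigma_i$ be the
  substitution used to obtain $A_{i+1}$, or the identity if another rule
  is used. We may assume that $\sigma_i$ moves only atoms of its premise.
  Put $\tau_s=\id$, and for the atoms $p$ of the proof define
  \[
    \tau_i(p)=\big(r_i\wedge\tau_{i+1}\sigma_i(p)\big)\vee
              \big(\neg r_i\wedge\tau_{i+1}(p)\big).
  \]
  All these formulas together are represented by a circuit with $O(N^2)$
  gates. We derive $\rho_{N+i}\to\tau_i(\Theta_i)$ for $i=1,\dots,s$. For
  $i=1$ the consequent is an axiom.

  Suppose the implication has been derived for $i<s$. As $\pi_i$ is a
  symmetry of $\rho_{N+i}$ up to order and double negations, one
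  permutation step gives $\rho_{N+i}\to\pi_i\tau_i(\Theta_i)$. The atom
  $r_i$ does not occur in any $\tau_{i+1}(p)$. So $r_i$ propositionally
  implies
  \[
    \tau_i(p)\leftrightarrow\tau_{i+1}\sigma_i(p)
    \qquad\text{and}\qquad
    \pi_i\tau_i(p)\leftrightarrow\tau_{i+1}(p),
  \]
  and $\neg r_i$ implies the same equivalences with their right sides
  exchanged. The modal depth of $\Theta_i$ is at most $N$. Under either of
  the hypotheses $\Box^{\le N}r_i$ and $\Box^{\le N}\neg r_i$, we may
  therefore replace equivalents at all occurrences of atoms in $\Theta_i$,
  in polynomially many lines. Combining the two cases gives
  \[
    \rho_{N+i}\to\tau_{i+1}(\Theta_i)\wedge\tau_{i+1}\sigma_i(\Theta_i).
  \]
  If $A_{i+1}$ is an axiom, or comes from modus ponens or substitution, we
  obtain $\rho_{N+i}\to\tau_{i+1}(A_{i+1})$ by propositional reasoning. If
  $A_{i+1}=\Box A_j$, necessitation and distribution give
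  $\Box\rho_{N+i}\to\tau_{i+1}(A_{i+1})$. The formula
  $\rho_{d+1}\to\rho_d\wedge\Box\rho_d$ has a polynomial-size proof in
  $\F_\K$, and this completes the step. For $i=s$ we get
  $\rho_{N+s}\to A$, and $s\le N$.
\end{proof}

From $\rho_{2N}\to A$ we obtain $A$ by the single substitution
$r_i\mapsto\top$, or by the extension axioms $r_i\leftrightarrow\top$, on
which no permutation step depends. So when lines are written as circuits,
permutations together with one non-invertible substitution polynomially
simulate $\SF_L$. A superpolynomial lower bound that tolerated even this
one step would be a lower bound for $\SF_L$ itself.

\section{Conclusions and Further Work}\label{sec:concl}

In propositional logic, extended Frege can imitate the symmetry rule at
polynomial cost. We have shown that this fails in all finitely axiomatized
normal logics contained in $\GL$ or $\Grz$. There, the rule of~\cite{AHO}
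lets a small resolution calculus do what no Frege proof can do in
polynomially many lines, and in $\K$ layered symmetries give a second
exponential gain. These rules nevertheless admit unconditional exponential
lower bounds, even when extended to all invertible substitutions and
applied to arbitrary lemmas. The results concern the existence of short
proofs and do not say how to find them.

Several questions remain. Our hard formulas for $\F_L+\Inv$ have modal
depth four, and we do not know whether depth one suffices for
$\F_L+\Perm$. We also do not know whether Theorem~\ref{th:main} extends to
every transitive logic of unbounded branching, or to intuitionistic logic.
On the practical side, $\chi_{k,q}$ becomes easy as soon as its modal
literals $\Diamond Z_b$ are treated as atoms and their internal structure
is ignored. Together with Theorem~\ref{th:collapse}, this suggests that
provers should look for symmetries in abstractions of a formula as well as
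in the formula itself.

\end{document}
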